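\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem*{clt}{Central limit theorem}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumptions}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of Chentsov's theorem\\ for exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chentsov's theorem singles out the Fisher information metric by its invariance
properties. Dowty proved a version for exponential families, in which the metric
is required to respect independent and identically distributed extensions and
canonical sufficient statistics, and to satisfy a weak continuity condition. His
proof passes to a Gaussian limit and then uses the symmetries of that limit to
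compare different tangent vectors. We prove the same theorem, from the same
assumptions, without this second stage. When an orthonormal basis of scores is
used as the sufficient statistic, the central limit theorem takes every Fisher
unit vector to one and the same limit, and the theorem follows immediately.
\end{abstract}

\section{Introduction}
\label{S:intro}

Chentsov's theorem is the usual justification for measuring lengths in a
statistical model with the Fisher information metric. It says that a metric which
is unaffected by the passage to a sufficient statistic must be a constant multiple
of this one.

The theorem was first proved for finite data spaces
\cite{Chentsov82,Campbell86}. Ay, Jost, L\^e and Schwachh\"ofer \cite{AyEtAl15}
and L\^e \cite{Le17} extended it to large classes of infinite data spaces, and
Bauer, Bruveris and Michor \cite{BauerEtAl16} treated diffeomorphism-invariant
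metrics on the smooth positive densities on a closed manifold. Matsumoto
\cite[Thm.~13]{Matsumoto10} characterised the Fisher information by monotonicity
under Markov maps together with asymptotic forms of additivity and continuity.
All of these results require a metric that is defined far beyond any one model.
Dowty \cite[Thm.~1]{Dowty18} showed that, for an exponential family, it is enough
to work with the family itself, its independent and identically distributed (IID)
extensions and their natural exponential families, under a weak continuity
condition at the normal distribution.

Dowty's argument, which is the only proof of his theorem known to us, consists of
three claims. The first standardises the sufficient statistic by a square root of
its covariance matrix, and applies the central limit theorem to equate the length
of a tangent vector with that of a tangent vector at the standard normal
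distribution. This limit vector depends on the original one. The second claim
therefore takes two tangent vectors, at possibly different base-points, and
constructs an orthogonal transformation carrying one limit to the other. The third
turns this comparison into proportionality with the Fisher norm.

In this paper we replace the three claims by a single calculation. Given a vector
of Fisher length one, we use its own score as the first coordinate of the
standardised sufficient statistic. The limit is then the same for every such
vector at every base-point, so there is nothing left to compare. The proof needs
no matrix square root, no second tangent vector to compare with the first and no
symmetry argument at the normal distribution. It also uses less of the hypotheses:
continuity is needed at just one Gaussian tangent vector, and invariance is needed
at none.

The theorem, its assumptions and the idea of deducing it from the central limit
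theorem are Dowty's. Pushing a tangent vector forward by its own score is also a
known device, used for example by Matsumoto \cite[Prop.~1]{Matsumoto10}. That map
is not available under Dowty's assumptions when the family has dimension greater
than one, because a single score is then not a canonical sufficient statistic. Our
observation is that it becomes one when completed to an orthonormal basis of
scores, and that this choice makes the rest of Dowty's argument unnecessary.

Sections \ref{S:FI} and \ref{S:expfam} contain the definitions and compute the
scores. Section \ref{S:assumptions} states the assumptions, and Section
\ref{S:main} proves the theorem. Section \ref{S:extensions} applies the same
calculation to symmetric tensors and curved families, and Section
\ref{S:discussion} explains informally where the saving comes from.

\section{Scores and the Fisher information metric}
\label{S:FI}

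Consider a model $\{p_\theta\mu \mid \theta\in\Theta\}$, where
$\Theta\subseteq\R^d$ is open and the probability densities $p_\theta$ are
positive and smooth in $\theta$. A vector $u=(\theta,a)$ in
$T\Theta=\Theta\times\R^d$ determines a tangent vector to the model, namely the
pair
\[
 \bigl(p_\theta\mu,\ (a\cdot\nabla_\theta p_\theta)\mu\bigr)=(P,\sigma P),
\]
where $P=p_\theta\mu$ is the base-point and
$\sigma=a\cdot\nabla_\theta\log p_\theta$ is the score. Linear operations on
tangent vectors fix the base-point and act on the second entry. The Fisher
information metric assigns to $(P,\sigma P)$ and $(P,\rho P)$ the inner product
$\int\sigma\rho\,dP$.

The push-forward of a measure or signed measure $\lambda$ by a measurable map
$\phi$ is given by $(\phi_*\lambda)(U)=\lambda(\phi^{-1}(U))$, and for pairs we
write $\phi_{**}(P,A)=(\phi_*P,\phi_*A)$. If $\lambda$ is a measure and $f$ is
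non-negative and measurable, or is $\phi_*\lambda$-integrable, then
\begin{equation}
\label{E:push}
 \phi_*\bigl((f\circ\phi)\lambda\bigr)=f\,\phi_*\lambda,
\end{equation}
since both sides give a set $U$ the mass $\int(1_Uf)\circ\phi\,d\lambda$.

\section{An exponential family and its derived families}
\label{S:expfam}

Let $\mu$ be a measure on $\R^m$, let $T$ be a measurable $\R^d$-valued function
on its support, and put
\[
 Z(\theta)=\int e^{\theta\cdot T}d\mu, \qquad
 \Theta=\{\theta\in\R^d \mid Z(\theta)<\infty\}, \qquad
 q_\theta(y)=e^{\theta\cdot y}/Z(\theta).
\]
We suppose that $\cM=\{(q_\theta\circ T)\mu \mid \theta\in\Theta\}$ is a regular
exponential family of order $d$. That is, $\Theta$ is non-empty and open, and $T$
has full rank: $a\cdot T$ is $\mu$-almost everywhere constant only when $a=0$.
It is standard that $Z$ can be differentiated any number of times under the
integral sign \cite[\S2.2]{KassVos97}. So $T$ has finite moments under
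$P=(q_\theta\circ T)\mu$, and its mean is $\tau_\theta=\nabla\log Z(\theta)$.

Let $T_n(x_1,\dots,x_n)=(T(x_1)+\dots+T(x_n))/n$. The IID extension $\cM^n$
consists of the product measures $P^n=(q_\theta^n\circ T_n)\mu^n$, where
$q_\theta^n$ is the $n$th power of $q_\theta$. Its natural exponential family
$\cN_n$ consists of the measures $Q_n=(T_n)_*P^n$ on $\R^d$. By (\ref{E:push}),
$Q_n$ has density $q_\theta^n$ with respect to $(T_n)_*\mu^n$.

For $u=(\theta,a)$, define an affine function on $\R^d$ by
\[
 s_u(y)=a\cdot\nabla_\theta\log q_\theta(y)=a\cdot(y-\tau_\theta).
\]
The tangent vectors to $\cM$, $\cM^n$ and $\cN_n$ determined by $u$ are then
\begin{equation}
\label{E:tangents}
 \tilde u=\bigl(P,(s_u\circ T)P\bigr),\quad
 \tilde u^n=\bigl(P^n,n(s_u\circ T_n)P^n\bigr),\quad
 \tilde u_n=(Q_n,ns_uQ_n).
\end{equation}

Write $g^F$, $g^{nF}$ and $g_n^F$ for the Fisher information metrics of these
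three families. Let $X_1,X_2,\dots$ be IID with distribution $P$ and put
$Y_i=T(X_i)$, so that $Q_n$ is the distribution of
$\bar Y_n=(Y_1+\dots+Y_n)/n$. For $u$ and $v$ based at $\theta$,
\begin{equation}
\label{E:cov}
 \E[s_u(Y_1)]=0 \quad\text{and}\quad
 \E[s_u(Y_1)s_v(Y_1)]=g^F(\tilde u,\tilde v),
\end{equation}
and $g^F$ is positive definite because $T$ has full rank. Since
$ns_u(\bar Y_n)=\sum_{i=1}^n s_u(Y_i)$ is a sum of independent, centred terms,
\begin{equation}
\label{E:additive}
 g_n^F(\tilde u_n,\tilde v_n)=g^{nF}(\tilde u^n,\tilde v^n)
 =n\,g^F(\tilde u,\tilde v).
\end{equation}

\section{Invariance and continuity conditions}
\label{S:assumptions}

Let $g$, $g^n$ and $g_n$ be Riemannian metrics on $\cM$, $\cM^n$ and $\cN_n$, and
let $h$ and $h_n$ be the norms of $g$ and $g_n$. Write $\Phi$ for the standard
normal distribution on $\R^d$ and $\Rightarrow$ for weak convergence. A
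distribution or random vector is called standardised if it has mean zero and
identity covariance matrix. The following are the assumptions of
\cite[\S4]{Dowty18}, with the parts of the third labelled for reference.

\begin{assumption}
The following hold for all $n\ge1$ and all $u,v\in T\Theta$ with a common
base-point.
\begin{enumerate}
\item[A1] (IID extensions.)
 $g^n(\tilde u^n,\tilde v^n)=n\,g(\tilde u,\tilde v)$.
\item[A2] (Canonical sufficient statistics.)
 $g_n(\tilde u_n,\tilde v_n)=g^n(\tilde u^n,\tilde v^n)$.
\item[A3] There is a real function $H$, not depending on $n$, on a set $\cT$ of
 pairs $(R,A)$, where $R$ is a probability measure and $A$ a signed measure on
 $\R^d$. The set $\cT$ contains the tangent vectors to every $\cN_n$ and the
 pairs $(\Phi,f\Phi)$ with $f:\R^d\to\R$ linear, and $H$ has these properties.
 \begin{enumerate}
 \item[(a)] $H(\tilde u_n)=h_n(\tilde u_n)$.
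 \item[(b)] For every invertible affine map $L$ of $\R^d$, $L_{**}$ maps $\cT$
  into itself and $H\circ L_{**}=H$.
 \item[(c)] If $f$ is linear, $R_1,R_2,\dots$ are standardised,
  $R_n\Rightarrow\Phi$ and $H(R_n,fR_n)$ is defined and independent of $n$, then
  this common value is $H(\Phi,f\Phi)$.
 \end{enumerate}
\end{enumerate}
\end{assumption}

\begin{remark}
\label{R:Bernoulli}
The assumptions other than (A3c) do not determine the metric. Let $\cM$ be the
Bernoulli family with success probability $p\in(0,1)$, and multiply each of its
Fisher metrics $g^F$, $g^{nF}$ and $g_n^F$ by $(1+p(1-p))^2$. Put $w(R)=1$ if $R$
is a non-degenerate normal distribution, and $w(R)=1+p(1-p)$ if $R$ is an
invertible affine image of the binomial distribution with parameters $n$ and $p$.
This is unambiguous, since such an image has $n+1$ atoms and the outermost two
have masses $p^n$ and $(1-p)^n$. For these $R$ and for $f\in L^2(R)$, let
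$H(R,fR)=w(R)\|f\|_{L^2(R)}$. Then (A1), (A2), (A3a) and (A3b) all hold. So these
metrics are excluded only because standardised binomial distributions can converge
to $\Phi$.
\end{remark}

\section{The main theorem}
\label{S:main}

We use the classical limit theorem in the following form
\cite[Thm.~29.5]{Billingsley95}.

\begin{clt}
If $W_1,W_2,\dots$ are IID standardised random vectors in $\R^d$, then the
distribution of $(W_1+\dots+W_n)/\sqrt n$ converges weakly to $\Phi$.
\end{clt}

Let $\pi:\R^d\to\R$ be the first coordinate function.

\begin{theorem}[Dowty]
\label{T:main}
Under (A1)--(A3), there is a constant $c>0$ such that $g=cg^F$, $g^n=cg^{nF}$ and
$g_n=cg_n^F$ for all $n\ge1$. Explicitly, $c=H(\Phi,\pi\Phi)^2$.
\end{theorem}

\begin{proof}
Take any $u\in T\Theta$ with $g^F(\tilde u,\tilde u)=1$, and extend it to a basis
$e_1=u,e_2,\dots,e_d$ of its tangent space that is orthonormal for the Fisher
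metric. The affine map $S=(s_{e_1},\dots,s_{e_d})$ of $\R^d$ is invertible,
because the rows of its linear part are these basis vectors, and $S(Y_1)$ is
standardised, by (\ref{E:cov}). Put $L_n=\sqrt n\,S$. Then $R_n=(L_n)_*Q_n$ is the
distribution of
\[
 L_n(\bar Y_n)=\bigl(S(Y_1)+\dots+S(Y_n)\bigr)/\sqrt n,
\]
so $R_n$ is standardised, and $R_n\Rightarrow\Phi$ by the central limit theorem.

Since $\pi\circ L_n=\sqrt n\,s_u$, equations (\ref{E:tangents}) and
(\ref{E:push}) give
\begin{equation}
\label{E:key}
 (L_n)_{**}\bigl(n^{-1/2}\tilde u_n\bigr)
 =(L_n)_{**}\bigl(Q_n,(\pi\circ L_n)Q_n\bigr)=(R_n,\pi R_n).
\end{equation}
Therefore
\begin{align*}
 h(\tilde u)
 &=h_n\bigl(n^{-1/2}\tilde u_n\bigr) &&\text{for all $n$, by (A1) and (A2)}\\
 &=H(R_n,\pi R_n) &&\text{for all $n$, by (A3a), (A3b) and (\ref{E:key})}\\
 &=H(\Phi,\pi\Phi) &&\text{by (A3c).}
\end{align*}
So $g(\tilde u,\tilde u)=c$ for every Fisher unit vector $\tilde u$. Hence $c>0$,
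and $g=cg^F$ by scaling and polarisation. The other two equalities follow on
comparing (A1) and (A2) with (\ref{E:additive}).
\end{proof}

\section{Extensions to symmetric tensors and curved families}
\label{S:extensions}

The calculation above involves only the positive multiples of one tangent vector,
and it evaluates $H$ at only one limit. It therefore proves the following more
general statement.

\begin{theorem}
\label{T:general}
Let $C\subseteq T\Theta$ be closed under multiplication by positive scalars, let
$k>0$, and let $F:C\to\R$ satisfy $F(tu)=t^kF(u)$ for all $t>0$. Let $H$ be a
function, defined at $(\Phi,\pi\Phi)$ and at the pairs below, such that
\begin{equation}
\label{E:general}
 H(L_{**}\tilde u_n)=n^{k/2}F(u)
\end{equation}
for all $u\in C$, all $n\ge1$ and all invertible affine maps $L$ of $\R^d$. If
(A3c) holds for the single function $f=\pi$, then
$F(u)=H(\Phi,\pi\Phi)\,g^F(\tilde u,\tilde u)^{k/2}$ for all $u\in C$.
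\end{theorem}

\begin{proof}
By homogeneity, both sides vanish on zero vectors and it suffices to treat a
Fisher unit vector $u$. Define $L_n$ and $R_n$ as before. Then (\ref{E:key}) and
(\ref{E:general}) give $H(R_n,\pi R_n)=n^{k/2}F(n^{-1/2}u)=F(u)$ for all $n$, so
$F(u)=H(\Phi,\pi\Phi)$ by (A3c).
\end{proof}

Suppose these hypotheses hold with $C=T\Theta$ and
$F(u)=\hat g(\tilde u,\dots,\tilde u)$, where $\hat g$ is a symmetric tensor of
order $k$ on $\cM$. If $k$ is odd then $F$ is both odd and even, so $\hat g=0$. If
$k$ is even then, by polarisation, $\hat g$ is a constant multiple of the
symmetrisation of $(g^F)^{\otimes k/2}$. These are the conclusions of
\cite[\S6]{Dowty18}.

We can also take $k=2$ and let $C$ be the tangent bundle of a submanifold of
$\Theta$. This gives a characterisation for curved exponential families, a case
that is also considered in the journal version of \cite{Dowty18}. The metric need
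not be defined on the ambient family, because the vectors $e_2,\dots,e_d$ serve
only to choose coordinates.

\section{Discussion}
\label{S:discussion}

A canonical sufficient statistic can be standardised in many ways, which differ by
orthogonal transformations. Dowty makes one choice at each base-point, using the
square root of the covariance matrix $\Sigma_\theta$ of $T$. The vector
$(\theta,a)$ then has the limit $(\Phi,f\Phi)$ with
$f(y)=(\Sigma_\theta^{1/2}a)\cdot y$, and it remains to find out how $H$ varies
over this $d$-dimensional space of limits. That is the purpose of his second and
third claims. We instead make one choice for each unit vector. After this change
of coordinates its score is simply $\pi$, for every sample size, and all that
distinguishes it from any other unit vector is the distribution $R_n$. The central
limit theorem then removes that distinction.

We retain Dowty's passage to the limit, and Remark \ref{R:Bernoulli} shows that
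the theorem is false without the assumption that licenses it. Apart from that
step, the proof consists of extending a unit vector to an orthonormal basis and
making one change of variables.

\begin{thebibliography}{9}

\bibitem{AyEtAl15}
N.~Ay, J.~Jost, H.~V. L\^e and L.~Schwachh\"ofer.
Information geometry and sufficient statistics.
\emph{Probab. Theory Related Fields}, 162:327--364, 2015.

\bibitem{BauerEtAl16}
M.~Bauer, M.~Bruveris and P.~W. Michor.
Uniqueness of the Fisher--Rao metric on the space of smooth densities.
\emph{Bull. Lond. Math. Soc.}, 48:499--506, 2016.

\bibitem{Billingsley95}
P.~Billingsley.
\emph{Probability and Measure}. Third edition, Wiley, 1995.

\bibitem{Campbell86}
L.~L. Campbell.
An extended \v{C}encov characterization of the information metric.
\emph{Proc. Amer. Math. Soc.}, 98:135--141, 1986.

\bibitem{Chentsov82}
N.~N. Chentsov.
\emph{Statistical Decision Rules and Optimal Inference}.
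American Mathematical Society, 1982.

\bibitem{Dowty18}
J.~G. Dowty.
Chentsov's theorem for exponential families.
arXiv:1701.08895, 2017; journal version in \emph{Information Geometry},
1:117--135, 2018. Our numbering and our description of the proof follow the arXiv
version.

\bibitem{KassVos97}
R.~E. Kass and P.~W. Vos.
\emph{Geometrical Foundations of Asymptotic Inference}. Wiley, 1997.

\bibitem{Le17}
H.~V. L\^e.
The uniqueness of the Fisher metric as information metric.
\emph{Ann. Inst. Statist. Math.}, 69:879--896, 2017.

\bibitem{Matsumoto10}
K.~Matsumoto.
On the monotone metric of classical channel and distribution spaces: asymptotic
theory. arXiv:1001.3547, 2010.

\end{thebibliography}

\end{document}
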